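\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Regret via Kernel Embeddings\\ without Optimistic Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
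We study episodic reinforcement learning when the transition law has a conditional mean embedding in a reproducing kernel Hilbert space (RKHS). For this model, Chowdhury and Oliveira proved regret of order $\gamma_N\sqrt N$ after $N$ steps, where $\gamma_N$ is the information gain of the state-action kernel. They assumed optimistic closure: an entire class of optimistic value functions must lie in one RKHS ball. We show that it is enough for the \emph{optimal} value functions to lie in a known ball. Under this weaker condition we obtain the smaller regret $\tilde O\big(\sqrt{N\gamma_N\min\{\gamma_N,\Lambda\}}\big)$, where the horizon and the norm bounds are held fixed.\footnote{$\tilde O$ suppresses constants and powers of $\log(N/\delta)$, where $\delta$ is the failure probability.} Here $\Lambda$ is a metric entropy of the state-action features. It is logarithmic in $N$ for H\"older continuous kernels on bounded Euclidean domains, and the rate is then $\tilde O(\sqrt{N\gamma_N})$. The embedding operator need not be Hilbert--Schmidt, and the algorithm adapts to an unknown misspecification error. Two lower bounds show that the joint dependence on $N$, $\gamma_N$ and $\Lambda$ is optimal up to logarithms in the worst case over kernels, and that the ball has to be known.
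\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) controls a Markov decision process (MDP) whose dynamics it discovers only by acting. Its regret is the reward it loses, while learning, relative to an optimal policy. When the states are too many to visit, small regret requires a model that carries experience from one state to another. Kernel mean embeddings provide such a model, since they turn the expected next value of every function in an RKHS into the prediction of a single regression. Two difficulties arise when this regression guides exploration. Optimistic value estimates contain maxima and bonuses, so they leave the RKHS ball on which the predictions are accurate. Moreover, the regression determines its own future inputs, which widens its confidence sets. This paper deals with both.

\subsection{Related work}

Regret minimization is well understood in tabular MDPs \citep{azar} and has been extended to linear and kernel transition models \citep{jin,yangwang,yang}. Embeddings of transition laws were used for planning from independent samples by \citet{grune}. Our starting point is the online algorithm CME-RL of \citet{co}, whose regret is of order $\gamma_N\sqrt N$ under optimistic closure. Those authors left open whether closure can be relaxed and what the optimal dependence on $\gamma_N$ is. \citet{vakili} also singled out the relaxation of closure, which was assumed again in the average-reward analysis of \citet{vo24}.

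A second line of work avoids closure by asking more of the dynamics. In a \emph{kernel MDP}, the expected next value of \emph{every} bounded function lies in the state-action RKHS. \citet{yang} treat this model by covering the optimistic value class, and \citet{vo23} by partitioning the domain. \citet{hua} discuss a gap in the latter analysis and determine the minimax exponent for Sobolev kernels with bounded transition densities. On that class their rate is better than the one our general bound gives. These results do not apply under our assumptions, which allow deterministic dynamics and give no control over the values of suboptimal policies.

Realizability of the optimal action values alone does not permit efficient learning \citep{weisz,wang}. \citet{du} obtain polynomial sample complexity when the optimal state values are realizable as well. Their bound involves the information gain of both feature maps, whereas ours involves no dimension of the state RKHS.

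In kernel bandits, the rate $\sqrt{N\gamma_N}$ is reached by keeping the inputs of each regression independent of its labels \citep{auer,valko}. Under general adaptive sampling, the usual confidence intervals must be widened by $\sqrt{\gamma_N}$ in the worst case \citep{lattimore,hub}. Our estimator draws on adaptive data analysis, where a holdout set stays valid if its influence has a short description \citep{dwork,blum}. The closest construction is that of \citet{grib} for adaptive queries. They use a chain of sample blocks in which neighbours are compared and later blocks need fewer corrections. We use such a chain for Hilbert-valued regression. A correction in a Hilbert space need not have a short description, so we replace corrections by a rank-one increase of the variance, a form of directional forgetting \citep{kulhavy}.

\subsection{Contributions}

We work with the protocol and the transition model of \citet{co} and establish the following.
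\begin{itemize}
\item We construct embedding estimates whose confidence radii hold at every state-action pair. Along the adaptively collected data, the squared radii sum to $\tilde O(\gamma_N\Lambda)$ rather than $\tilde O(\gamma_N^2)$ (Theorem~\ref{thm:conc}).
\item We give a Bellman backup that stays optimistic although its iterates leave the RKHS. If the optimal value functions have norm at most $B_V$, the regret over episodes of length $H$ is $\tilde O(B_V\sqrt{HN\gamma_N\min\{\gamma_N,\Lambda\}})$ (Theorem~\ref{thm:main}). An unknown misspecification error $\zeta$ adds at most $2\zeta N$ (Theorem~\ref{thm:miss}).
\item We prove a lower bound that matches this rate up to logarithms and one factor of $H$ (Proposition~\ref{prop:lower}). Unlike CME-RL, our algorithm uses the state kernel. We prove that this is unavoidable under realizability (Proposition~\ref{prop:kernel}).
\end{itemize}

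\section{Preliminaries}

\paragraph{Notations}
The symbol $\norm{\cdot}$ denotes the Hilbert norm of a vector and the operator norm of an operator. The operator $u\otimes x$ maps $y$ to $\ip{x}{y}u$. We write $[n]=\{1,\dots,n\}$.

\paragraph{Regret in episodic MDPs}
The state space $\cS$ is standard Borel, the action set $\cA$ is finite and of any size, and $\cZ=\cS\times\cA$. The measurable reward $R:\cZ\to[0,1]$ is known and the transition law $P$ is not. We write $Pf(z)=\E_{s'\sim P(\cdot|z)}f(s')$. The agent plays $T$ episodes of $H$ steps, and $N=TH$. In episode $t$ it receives $s_1^t$, follows a Markov policy $\pi^t$, visits the pairs $z_h^t=(s_h^t,a_h^t)$, and observes $s_{h+1}^t\sim P(\cdot|z_h^t)$ for $h\in[H]$. As in \citet{co}, the initial states are arbitrary but do not depend on the history.

Let $V_h^\pi$ be the expected reward of $\pi$ from step $h$ onwards. The optimal values satisfy $V_{H+1}^\star=0$, $Q_h^\star=R+PV_{h+1}^\star$ and $V_h^\star=\cT V_{h+1}^\star$, where
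\[
\cT f(s)=\min\Big\{H,\ \max_{a\in\cA}\,(R+Pf)(s,a)\Big\}.
\]
The regret is $\cR(N)=\sum_{t=1}^T\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big]$.

\paragraph{Value function approximation}
The agent knows measurable kernels $k_\psi$ on $\cS$ and $k_\phi$ on $\cZ$. Their RKHSs $\cH_\psi,\cH_\phi$ are separable, and their feature maps are normalized so that $\norm{\psi(s)}\le1$ and $\norm{\phi(z)}\le1$. For $\lambda>0$, the information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+\lambda^{-1}G)$ over the $k_\phi$-Gram matrices $G$ of $n$ points, with repetitions allowed. We fix a known number $\gamma\ge\max\{1,\gamma_T\}$. Note that $\gamma_T\le\gamma_N$.

For a known $B_V$, let $\cF=\{f\in\cH_\psi:\norm f\le B_V\}$. Optimistic closure is the requirement $\cV\subset\cF$, where $\cV$ consists of the functions
\[
s\mapsto\min\Big\{H,\ \max_{a}\Big[R(s,a)+\ip{\mu}{\phi(s,a)}+\eta\ip{\phi(s,a)}{\Sigma^{-1}\phi(s,a)}^{1/2}\Big]\Big\}
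\]
with $\mu\in\cH_\phi$, $\eta>0$ and $\Sigma$ positive definite. We replace it by a condition on $H-1$ functions.

\begin{assumption}[Realizability]\label{ass:real}
$V_h^\star\in\cF$ for $2\le h\le H$.
\end{assumption}

\section{RKHS embeddings of the transition law}

The mean embedding $\vartheta(z)=\E_{s'\sim P(\cdot|z)}\psi(s')$ has norm at most one, and $Pf(z)=\ip f{\vartheta(z)}$ for $f\in\cH_\psi$.

\begin{assumption}[Bounded embedding operator]\label{ass:cme}
For a known $B_P$, every $f\in\cH_\psi$ satisfies $Pf\in\cH_\phi$ and $\norm{Pf}\le B_P\norm f$.
\end{assumption}

Taking the adjoint of $P$ gives $\vartheta(z)=\Theta\phi(z)$ with $\norm\Theta\le B_P$. The regret bound of \citet{co} requires $B_P$ to bound the larger Hilbert--Schmidt norm of $\Theta$. Under Assumption~\ref{ass:cme}, closure implies realizability (Lemma~\ref{lem:closure}). Appendix~\ref{app:compare} also gives an MDP that satisfies both of our assumptions although closure, the Hilbert--Schmidt condition and the kernel MDP condition all fail.

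\subsection{A cascade of sample estimates}\label{sec:cascade}

Fix $\delta\in(0,1]$ and put $\epsilon=\sqrt{\lambda/T}$. The estimator uses an integer $L$, a rounding map $z\mapsto[z]$ on $\cZ$, and a number $\Lambda$. They are chosen in one of two ways.
\begin{description}
\item[Tuning A.] Take a set $\cZ_0\subset\cZ$ of $K<\infty$ points and a measurable rounding map into $\cZ_0$ with $\norm{\phi(z)-\phi([z])}\le\epsilon$. Let $L=\lceil\log_2(2\gamma)\rceil$ and $\Lambda=\log(8TKL^2/\delta)$.
\item[Tuning B.] Let $[z]=z$, $L=0$ and $\Lambda=\gamma+\log(8/\delta)$.
\end{description}
Tuning A is the main case, and its $\Lambda$ is the entropy named in the introduction. Tuning B is ordinary ridge regression and serves when no small net exists. In both cases $\Lambda>2$, and we set
\[
\beta=\sqrt{2\lambda}\,B_P+10\sqrt\Lambda .
\]

We keep $L+1$ \emph{copies} $(\hat\Theta_j,M_j)$, $0\le j\le L$, each starting from $(0,\lambda I)$. Copy $j$ has variance $\sigma_j^2(z)=\ip{\phi(z)}{M_j^{-1}\phi(z)}$. It can be changed in two ways. An \emph{update} with a transition $(z,s')$ sets $x=\phi([z])$ and performs, in this order,
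\begin{equation}\label{eq:update}
M_j\leftarrow M_j+x\otimes x,\qquad
\hat\Theta_j\leftarrow\hat\Theta_j+\big(\psi(s')-\hat\Theta_jx\big)\otimes M_j^{-1}x .
\end{equation}
An \emph{inflation} at a pair $y$ with $\phi(y)\ne0$ leaves $\hat\Theta_j$ unchanged and performs
\begin{equation}\label{eq:inflate}
M_j\leftarrow M_j-\frac{\phi(y)\otimes\phi(y)}{2\sigma_j^2(y)} .
\end{equation}
By Cauchy--Schwarz, the new operator is at least half the old one. By the Sherman--Morrison formula, $\sigma_j^2(y)$ doubles and no variance decreases.

Round $t\in[T]$ of the estimator has three stages.
\begin{enumerate}
\item \emph{Check.} For $r=1,\dots,L$ in increasing order, go through $y\in\cZ_0$ in a fixed order. While
\begin{equation}\label{eq:test}
\norm{(\hat\Theta_r-\hat\Theta_{r-1})\phi(y)}>\beta\big(\sigma_r(y)+\sigma_{r-1}(y)\big),
\end{equation}
inflate all the copies at $y$. Each pass of this loop is an \emph{alarm of rank $r$}.
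\item \emph{Output.} Let $\hat\vartheta_t(z)$ be the projection of $\hat\Theta_0\phi([z])$ onto the unit ball of $\cH_\psi$. Output $\hat\vartheta_t$ and the radius
\[
w_t(z)=\min\big\{2,\ (2L+1)\beta\,\bar\sigma_t(z)+B_P\epsilon\big\},\qquad
\bar\sigma_t(z)=\max_j\sigma_j([z]).
\]
\item \emph{Record.} Receive one transition $(z_t,s_t')$. Use it to update only copy $j_t$, the first maximizer of $j\mapsto\sigma_j([z_t])$.
\end{enumerate}
Each loop in the first stage ends, because every pass multiplies the right side of \eqref{eq:test} by $\sqrt2$. Later inflations in that stage cannot undo a passed check. Hence \eqref{eq:test} is false for all $r$ and $y$ when the output is formed.

\subsection{Concentration of the cascade}

We always assume that, given the past and $z_t$, the state $s_t'$ has law $P(\cdot|z_t)$. We call the sampling \emph{output-driven} if this remains true given a further random element $W$, and each $z_t$ is a measurable function of $W$ and $(\hat\vartheta_\tau,w_\tau)_{\tau\le t}$.

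\begin{theorem}[Concentration of the embedding estimates]\label{thm:conc}
Let Assumption~\ref{ass:cme} hold. Use Tuning A with output-driven sampling, or Tuning B with any sampling. With probability at least $1-\delta/2$, there are at most $\gamma/6$ alarms, and
\begin{gather}
\norm{\hat\vartheta_t(z)-\vartheta(z)}\le w_t(z)\quad\text{for all }t\in[T],\ z\in\cZ,\label{eq:valid}\\
\sum_{t=1}^Tw_t(z_t)^2\le16\beta^2(L+1)^3\gamma .\label{eq:sum}
\end{gather}
\end{theorem}

\begin{remark}
The lower bounds of \citet{lattimore} and \citet{hub} use sampling rules that read all past labels. Here the labels of copies $1,\dots,L$ affect the sampling only through the alarms.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:conc}}
Let $n_j$ count the alarms of rank at least $j$. The labels of copies $j,\dots,L$ influence the run only through these alarms, which can be described in $O(n_j\Lambda)$ bits. Inflation ensures that the linear map from the noise to the normalized errors at the alarms has norm at most $\sqrt2$. A union bound over descriptions then bounds the sum of these squared errors by $40n_j\Lambda$. Each alarm of rank above $j$ contributes more than $100\Lambda$, so $n_{j+1}\le0.4\,n_j$. A martingale argument gives $n_1\le\gamma/6$, whence $n_L=0$. The last copy therefore never affects the run, and it is as accurate as under a fixed design. The checks transfer this accuracy to copy $0$. Appendix~\ref{app:conc} has the details.

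\section{RL exploration without closure}

\subsection{The Cascaded Embedding RL (CE-RL) algorithm}

An optimistic value $U$ may lie outside $\cH_\psi$, and then the embedding does not determine $PU$. We evaluate instead the best \emph{minorant} of $U$ of the form $f+c$, with $f\in\cF$ and $c\in\R$. A minorant has expectation at most $PU$, and the optimal value function is one of the candidates. Restricting a function class by pointwise inequalities is familiar from approximate linear programming \citep{defarias}.

Starting from $U_{H+1}^t=0$, define for $h=H,\dots,1$
\begin{align}
Q_h^t(z)&=R(z)+\sup_{f\in\cF}\Big\{\ip f{\hat\vartheta_t(z)}+\inf_{s\in\cS}\big[U_{h+1}^t(s)-f(s)\big]\Big\}+B_Vw_t(z),\label{eq:Q}\\
U_h^t(s)&=\min\Big\{H,\ \max_{a\in\cA}Q_h^t(s,a)\Big\}.\label{eq:U}
\end{align}
The choice $f=0$ shows that $0\le U_h^t\le H$. The supremum is a Lipschitz function of $\hat\vartheta_t(z)$, so all these functions are measurable.

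\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: CE-RL.} Input: $k_\phi,k_\psi,B_V,B_P,\lambda,\delta,T$ and a tuning.

For $t=1,\dots,T$:
\begin{enumerate}
\item Run the check and output stages of Section~\ref{sec:cascade} to obtain $(\hat\vartheta_t,w_t)$.
\item Compute \eqref{eq:Q}--\eqref{eq:U}. Let $\pi_h^t(s)$ be the first maximizer of $Q_h^t(s,\cdot)$.
\item Receive $s_1^t$, draw $h_t$ uniformly from $[H]$, and follow $\pi^t$ for the whole episode.
\item Record $(z_t,s_t')=(z_{h_t}^t,s_{h_t+1}^t)$ and discard the rest of the trajectory.
\end{enumerate}
\end{minipage}}
\end{center}

Only one transition is kept because the label of a transition is part of the input of the next. Recording both would reveal that label through the variances.

\paragraph{Computational complexity of CE-RL}
On the event of Theorem~\ref{thm:conc}, the cascade makes at most $T+(L+1)\gamma$ rank-one changes and $TKL+\gamma$ tests. Under Tuning A, an episode requires $HK$ values of the supremum in \eqref{eq:Q}. Each maximizes $\ip f{\hat\vartheta_t(z)}+c$ subject to $\norm f\le B_V$ and $f+c\le U_{h+1}^t$. For finite $\cS$ this is a second-order cone program with $O(|\cS|)$ variables and constraints. For infinite $\cS$ it has infinitely many constraints, and we claim no running time. Planning is thus more expensive than the closed-form backup of CME-RL.

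\subsection{Regret bound for CE-RL}

\begin{theorem}[Cumulative regret of CE-RL]\label{thm:main}
Let Assumptions~\ref{ass:real} and~\ref{ass:cme} hold. For either tuning, with probability at least $1-\delta$,
\[
\cR(N)\le12\,B_V\big(\sqrt{2\lambda}\,B_P+10\sqrt\Lambda\big)\sqrt{(L+1)^3HN\gamma}.
\]
If every nonzero gap $V_h^\star(s)-Q_h^\star(s,a)$ is at least $\Delta>0$, then on the same event
\[
\cR(N)\le132\,B_V^2H^2\beta^2(L+1)^3\gamma/\Delta .
\]
Under Tuning B, both bounds also hold for initial states that depend on the history.
\end{theorem}

For fixed $\lambda$ and $B_P$, Theorem~2 of \citet{co} gives $\tilde O(B_V\gamma_N\sqrt{HN})$ under closure. The better of our two tunings gives
\[
\tilde O\Big(B_V\sqrt{HN\gamma_N\min\{\gamma_N,\,1+\log K\}}\Big)
\]
under realizability. Suppose that $\cZ\subset[0,1]^d$ with $d$ fixed and that $k_\phi$ is H\"older continuous. Then $\log K=O(\log T)$, and the improvement is a factor $\sqrt{\gamma_N}$ up to logarithms.

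\paragraph{Conversion to PAC guarantee}
For a fixed initial state, the uniform mixture of $\pi^1,\dots,\pi^T$ is $\alpha$-optimal with probability $1-\delta$ once $T\ge144B_V^2H^2\beta^2(L+1)^3\gamma/\alpha^2$. For logarithmic $\Lambda$, this is nearly linear in $\gamma$, whereas the requirement for CME-RL is quadratic.

\begin{remark}
The Mat\'ern-$\nu$ kernel has $\gamma_N=\tilde O(N^{d/(2\nu+d)})$ \citep{janz}. Theorem~\ref{thm:main} then gives the exponent $(\nu+d)/(2\nu+d)$ in $N$, which is the exponent of the kernel bandit lower bound \citep{scarlett}. With $\lambda$ fixed, the bound for CME-RL is sublinear only if $2\nu>d$. Tuning $\lambda$ as in \citet{whitehouse} reduces its exponent to $(\nu+2d)/(2\nu+2d)$, which is still larger than ours.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:main}}
If $V_{h+1}^\star\le U_{h+1}^t$, the choice $f=V_{h+1}^\star$ in \eqref{eq:Q} gives $Q_h^\star\le Q_h^t$. Every candidate is a minorant of $U_{h+1}^t$, so also $Q_h^t\le R+PU_{h+1}^t+2B_Vw_t$. The regret of an episode is therefore at most $2B_VH$ times the expected radius at the recorded step. These radii are summed with \eqref{eq:sum}. See Appendix~\ref{app:regret}.

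\subsection{Robustness to unknown misspecification}

\begin{assumption}[Approximate realizability]\label{ass:approx}
There are $f_2,\dots,f_H\in\cF$ such that, with $f_{H+1}=0$, we have $\norm{f_h-\cT f_{h+1}}_\infty\le\zeta$ for $2\le h\le H$.
\end{assumption}

For $\zeta=0$ this is Assumption~\ref{ass:real}. Since $\cT$ is nonexpansive, it holds whenever each $V_h^\star$ is uniformly within $\zeta/2$ of an element of $\cF$. It also follows, with the same $\zeta$, from the approximate closure assumed by \citet{co}; see Lemma~\ref{lem:closure}.

\begin{theorem}[Cumulative regret under misspecification]\label{thm:miss}
Let Assumptions~\ref{ass:cme} and~\ref{ass:approx} hold. For either tuning, with probability at least $1-\delta$,
\[
\cR(N)\le12\,B_V\beta\sqrt{(L+1)^3HN\gamma}+2\zeta N .
\]
\end{theorem}

The algorithm is unchanged. In contrast with Theorem~3 of \citet{co}, it does not use $\zeta$, and $\cH_\psi$ need not contain the constants. The infimum in \eqref{eq:Q} shifts $f_{h+1}$ down by whatever amount is needed, so optimism fails by at most $2\zeta$ per step.

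\subsection{Lower bounds}

The first result adapts the hypercube argument for linear bandits \citep[cf.][]{dani}.

\begin{proposition}[Dependence on information gain and entropy]\label{prop:lower}
Let $b,m\ge1$ and $H\ge2$ be integers, let $d=bm$, and let $T\ge d^2$ be a multiple of $m$. There are kernels $k_\psi,k_\phi$, with $\dim\cH_\phi\le d+3$ and at most $m2^b+2$ distinct features $\phi(z)$, such that every algorithm has
\[
\E\,\cR(N)\ge\tfrac1{16}(H-1)\sqrt{bdT}
\]
on some MDP that satisfies Assumptions~\ref{ass:real} and~\ref{ass:cme} with $B_V=2H$ and $B_P=\sqrt2$. The initial states are deterministic.
\end{proposition}

With $\lambda=1$, these instances have $\gamma=\tilde O(d)$ and $\Lambda=\tilde O(b)$, so Theorem~\ref{thm:main} gives $\tilde O(H^2\sqrt{bdT})$. Thus, for fixed $H$, the optimal power of the information gain rises from $1/2$ to $1$ as the entropy rises from logarithmic size to $\gamma$.

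The second result adapts the construction of \citet{wang}, which builds on \citet{weisz}, to known rewards.

\begin{proposition}[The state kernel must be known]\label{prop:kernel}
For every $H\ge6$ there is a finite family of MDPs with common $\cS$, $\cA$, $R$, $k_\phi$ and initial state, where $\dim\cH_\phi=O(H^2)$ and $\log|\cZ|=O(H)$, such that the following holds. Each member satisfies Assumptions~\ref{ass:real} and~\ref{ass:cme} for some $k_\psi$, with $B_V=\sqrt H$ and $B_P=\sqrt2$. For $T\le2^H/40$, every algorithm that is not given $k_\psi$ has $\E\,\cR(N)\ge T/8$ on some member.
\end{proposition}

Given $k_\psi$, CE-RL has regret $\tilde O(\mathrm{poly}(H)\sqrt T)$ on the same family. Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

With a bounded embedding operator and a known state kernel, realizability of the optimal value functions is enough for no-regret learning. It even allows a rate that is optimal, up to logarithms, in the number of steps, the information gain and the entropy of the features. The minorant backup removes closure, and the cascade removes the statistical cost of adaptive sampling.

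Three questions remain. Our bounds differ by a factor of $H$. Our planner is not known to be efficient on infinite state spaces. Finally, for history-dependent initial states we obtain only the rate $\gamma_N\sqrt N$; adaptive contexts are known to raise the minimax regret of linear bandits \citep{tjin}.

\appendix

\section{Comparison of the assumptions}\label{app:compare}

\begin{lemma}[Closure implies realizability]\label{lem:closure}
Let Assumption~\ref{ass:cme} hold, and suppose that every $V\in\cV$ is uniformly within $\zeta\ge0$ of an element of $\cF$. Then Assumption~\ref{ass:approx} holds with the same $\zeta$.
\end{lemma}
\begin{proof}
Suppose $f_{h+1}\in\cF$ has been constructed. Let $V_n\in\cV$ have parameters $\mu=Pf_{h+1}$, $\Sigma=I$ and $\eta=1/n$. Then $\norm{V_n-\cT f_{h+1}}_\infty\le1/n$. Choose $g_n\in\cF$ within $\zeta$ of $V_n$. A subsequence of $(g_n)$ converges weakly, and hence pointwise, to some $f_h\in\cF$. This limit satisfies $\norm{f_h-\cT f_{h+1}}_\infty\le\zeta$.
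\end{proof}

The converse fails. Let $\cS=\R/\mathbb Z$, and let $\cH_\psi$ be the Sobolev space with $\norm f^2=2\int(f^2+f'^2)$. The bound $|f(s)|\le\int(|f|+|f'|)\le\norm f$ gives the required normalization. Put $k_\phi((s,a),(s',a'))=k_\psi(s,s')\mathbf 1\{a=a'\}$. Let each action rotate the circle by an unknown angle, and let each $R(\cdot,a)$ be $1$-Lipschitz. Then $\norm{Pf}^2=|\cA|\norm f^2$. Each $V_h^\star$ is $H$-Lipschitz and bounded by $H$. Our assumptions therefore hold with $B_P=\sqrt{|\cA|}$ and $B_V=2H$.

Here $P$ is a multiple of an isometry of an infinite-dimensional space, so $\Theta$ is not Hilbert--Schmidt. The indicator of an arc has a discontinuous image under $P$, so this is not a kernel MDP for $k_\phi$. Finally, take any smooth $g:\cS\to[0,1/2]$ and the parameters $\mu(s,a)=g(s)-R(s,a)$, $\Sigma=I$, $\eta=1/2$. The resulting member of $\cV$ is $g$ plus a constant. Hence no ball of $\cH_\psi$ contains $\cV$.

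\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

The \emph{schedule} of a copy is the list of its updates and inflations, each with its feature vector $x$ but without labels. The schedule determines the successive operators $M$. At any operation, $M$ and $M_+$ denote the operator before and after it, and $\sigma^2=\ip x{M^{-1}x}$.

Fix a schedule and a Hilbert space $\mathcal Y$. Consider an operator $E:\cH_\phi\to\mathcal Y$ that is unchanged by inflations and that changes at each update by
\begin{equation}\label{eq:rec}
E\leftarrow E+(\eta-Ex)\otimes M_+^{-1}x,
\end{equation}
where $\eta\in\mathcal Y$ is the \emph{input} of that update. The result is linear in the initial value and the inputs. For Hilbert--Schmidt $E$, put $\norm E_M^2=\tr(EME^*)$. Then
\begin{equation}\label{eq:cs}
\norm{Ex}^2\le\norm E_M^2\,\ip x{M^{-1}x}\quad\text{for all }x\in\cH_\phi .
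\end{equation}

\begin{lemma}[Energy and determinant]\label{lem:energy}
Let a schedule have at most $T$ updates and $n$ inflations, and let $E_{\rm init}$ be Hilbert--Schmidt. With each summand evaluated just before its operation,
\begin{gather}
\norm{E_{\rm end}}_{M_{\rm end}}^2+\frac12\sum_{\rm inflations}\frac{\norm{Ex}^2}{\sigma^2}
=\norm{E_{\rm init}}_{\lambda I}^2+\sum_{\rm updates}\Big(\norm\eta^2-\frac{\norm{\eta-Ex}^2}{1+\sigma^2}\Big),\label{eq:energy}\\
\sum_{\rm updates}\log(1+\sigma^2)\le2\gamma+n\log2 .\label{eq:det}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:inflate}, an inflation lowers $\norm E_M^2$ by $\norm{Ex}^2/(2\sigma^2)$. At an update, put $p=Ex$ and $e=\eta-p$. Since $\ip x{M_+^{-1}x}=\sigma^2/(1+\sigma^2)$, the change in $\norm E_M^2$ is
\[
\norm p^2+2\ip pe+\frac{\sigma^2\norm e^2}{1+\sigma^2}=\norm\eta^2-\frac{\norm e^2}{1+\sigma^2}.
\]
Summing gives \eqref{eq:energy}.

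The second claim extends the elliptical potential argument \citep{abbasi}. The operator $M/\lambda$ is a finite-rank perturbation of the identity. Its determinant is multiplied by $1+\sigma^2$ at an update and by $1/2$ at an inflation. Moreover, $0\prec M_{\rm end}\preceq\lambda I+\sum_{\rm updates}x\otimes x$. Sylvester's identity gives $\log\det(M_{\rm end}/\lambda)\le2\gamma$, and \eqref{eq:det} follows.
\end{proof}

Let $\xi_t=\psi(s_t')-\vartheta(z_t)$. By \eqref{eq:update}, the error $\hat\Theta_j-\Theta$ follows \eqref{eq:rec} from $-\Theta$, with inputs $\xi_t+\Theta(\phi(z_t)-\phi([z_t]))$. Split it as $E_j+D_j$, where $E_j$ starts from $0$ and has inputs $\xi_t$.

For a unit vector $f\in\cH_\psi$, the functional $x\mapsto\ip f{D_jx}$ follows \eqref{eq:rec} with $\mathcal Y=\R$. Its initial norm is at most $B_P$, and its inputs are at most $B_P\epsilon$ in absolute value. By \eqref{eq:energy}, its squared $M$-norm never exceeds $\lambda B_P^2+TB_P^2\epsilon^2=2\lambda B_P^2$. Apply \eqref{eq:cs} and take the supremum over $f$. At all times and for all $y$,
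\begin{equation}\label{eq:split}
\norm{(\hat\Theta_j-\Theta)\phi(y)}\le\Big(\sqrt{2\lambda}\,B_P+\sqrt{\rho_j(y)}\Big)\sigma_j(y),
\qquad\rho_j(y):=\frac{\norm{E_j\phi(y)}^2}{\sigma_j^2(y)},
\end{equation}
with $\rho_j(y)=0$ if $\phi(y)=0$.

Let $n_j$ be the number of alarms of rank at least $j$ in the $T$ rounds. Every copy is inflated $n_1$ times. Under Tuning B, $n_1=0$.

\begin{lemma}[Noise in the first copy]\label{lem:first}
With probability at least $1-\delta/4$, at all times,
\[
\norm{E_0}_{M_0}^2+\frac12\sum_{\rm alarms\ so\ far}\rho_0(y)\le8\gamma+3n_1+2\Lambda,
\]
where $\rho_0(y)$ is evaluated at the point of the alarm, just before the inflation.
\end{lemma}
\begin{proof}
If $j_t=0$, put $q_t=E_0x/(1+\sigma^2)$, evaluated just before the update of round $t$. Otherwise put $q_t=0$. Since $\norm{\xi_t}\le2$, the summand for this update in \eqref{eq:energy} is
\[
\frac{\sigma^2\norm{\xi_t}^2}{1+\sigma^2}+2\ip{\xi_t}{q_t}-(1+\sigma^2)\norm{q_t}^2
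\le4\log(1+\sigma^2)+2\ip{\xi_t}{q_t}-\norm{q_t}^2 .
\]
Given the past and $z_t$, the variable $\ip{\xi_t}{q_t}$ is centred and lies in an interval of length $2\norm{q_t}$. By Hoeffding's lemma, $\exp\sum_{\tau\le t}(\ip{\xi_\tau}{q_\tau}-\norm{q_\tau}^2/2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/4$ its logarithm never exceeds $\log(4/\delta)\le\Lambda$. Now use \eqref{eq:energy}, \eqref{eq:det} and $4\log2<3$.
\end{proof}

The next lemma uses Gaussian linearization as in \citet{hsu}.

\begin{lemma}[Noise under a fixed schedule]\label{lem:quad}
Let $Y_1,\dots,Y_n$ be independent random vectors in the unit ball of $\cH_\psi$. Let $A$ be a real $k\times n$ matrix with $\norm A\le1$, and put $X=\sum_{l}\norm{\sum_tA_{lt}(Y_t-\E Y_t)}^2$. Then $\Pr(X>8k+16u)\le e^{-u}$ for every $u\ge0$.
\end{lemma}
\begin{proof}
Let $(Y_t')$ be an independent copy of $(Y_t)$, put $d_t=Y_t-Y_t'$, and let $\varepsilon$ be an independent vector of uniform signs. Define the positive semidefinite matrix $C$ by
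\[
\alpha^\top C\alpha=\sum_l\Big\lVert\sum_tA_{lt}\alpha_td_t\Big\rVert^2,\qquad\alpha\in\R^n .
\]
Applying $\norm A\le1$ in each coordinate of $\cH_\psi$ gives $\alpha^\top C\alpha\le\sum_t\alpha_t^2\norm{d_t}^2$, so $\norm C\le4$. Also $\tr C\le4\sum_{l,t}A_{lt}^2\le4k$. Jensen's inequality and the symmetry of the $d_t$ give $\E e^{X/16}\le\E e^{\varepsilon^\top C\varepsilon/16}$. For fixed $C$ and a standard Gaussian vector $g$,
\[
\E_\varepsilon e^{\varepsilon^\top C\varepsilon/16}
=\E_g\E_\varepsilon e^{g^\top C^{1/2}\varepsilon/\sqrt8}
\le\E_ge^{g^\top Cg/16}
=\det(I-C/8)^{-1/2}\le e^{\tr C/8}\le e^{k/2}.
\]
We used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Markov's inequality finishes the proof.
\end{proof}

We now consider Tuning A with output-driven sampling. Since $\cS$ is standard Borel, there is a measurable $F$ such that $F(z,u)$ has law $P(\cdot|z)$ when $u$ is uniform on $[0,1]$. Take independent uniform variables $u_{t,i}$, for $t\in[T]$ and $0\le i\le L$, independent of $W$. Generate the labels as
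\[
s_t'=F(z_t,u_{t,j_t}).
\]
Both $z_t$ and $j_t$ are chosen before $s_t'$, so this does not change the law of the run.

For $j\in[L]$, a \emph{$j$-script} of length $k\ge1$ is a list $\omega=(t_l,y_l,i_l)_{l\in[k]}$ with
\[
1\le t_1\le\dots\le t_k\le T,\qquad y_l\in\cZ_0,\quad\phi(y_l)\ne0,\qquad j\le i_l\le L .
\]
Its \emph{shadow run} uses the same $W$, the same $(u_{t,i})$ and the same sampling rule as the real run. It differs only in the check stage. In round $t$ it performs the checks of rank below $j$ as usual and omits the others. It then inflates all the copies at each $y_l$ with $t_l=t$, in the listed order. Define
\[
S(j,\omega)=\sum_{l=1}^k\rho_{i_l}(y_l),
\]
where term $l$ is evaluated in the shadow run just before the $l$th scripted inflation.

\begin{lemma}[Uniform bound over scripts]\label{lem:script}
With probability at least $1-\delta/7$, we have $S(j,\omega)\le40k\Lambda$ for all $j\in[L]$, all $k\ge1$ and all $j$-scripts $\omega$ of length $k$.
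\end{lemma}
\begin{proof}
Fix $j$ and $\omega$. The checks of the shadow run read only copies below $j$. Its outputs and its choices of $j_t$ read only $\hat\Theta_0$, the operators $M_0,\dots,M_L$ and $z_t$. By induction over the operations, all $z_t$, all $j_t$ and all schedules of the shadow run are functions of $W$ and $(u_{t,i})_{t\in[T],\,i<j}$.

Condition on these variables. The labels $s_t'$ with $j_t\ge j$ are then independent, with laws $P(\cdot|z_t)$. By \eqref{eq:rec}, at any time $E_i=\sum_{t:j_t=i}\xi_t\otimes g_t$, where the vectors $g_t$ depend only on the schedule up to that time. Hence
\[
S(j,\omega)=\sum_{l=1}^k\Big\lVert\sum_{t:j_t\ge j}A_{lt}\xi_t\Big\rVert^2
\]
for a fixed real matrix $A$, with $A_{lt}=0$ unless $j_t=i_l$.

To bound $\norm A$, run \eqref{eq:rec} from zero on the schedules of copies $j,\dots,L$, with real inputs $\alpha_t$ in place of $\xi_t$. Then $(A\alpha)_l^2$ is the term $\norm{Ex}^2/\sigma^2$ of copy $i_l$ at the $l$th scripted inflation. Each input belongs to exactly one copy. Summing \eqref{eq:energy} over these copies gives $\norm{A\alpha}^2\le2\norm\alpha^2$.

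Apply Lemma~\ref{lem:quad} to $A/\sqrt2$ with $u=k\Lambda$. Except with probability $e^{-k\Lambda}$, we get $S(j,\omega)\le16k+32k\Lambda\le40k\Lambda$. For each $j$ there are at most $(TKL)^k$ scripts of length $k$. The total failure probability is at most $L\sum_{k\ge1}(\delta/(8L))^k\le\delta/7$.
\end{proof}

\begin{lemma}[Number of alarms]\label{lem:alarms}
On the events of Lemmas~\ref{lem:first} and~\ref{lem:script}, we have $n_1\le\gamma/6$ and $n_L=0$. Moreover, $\rho_L(y)\le40\Lambda$ for all $y\in\cZ_0$ at every output stage.
\end{lemma}
\begin{proof}
Consider an alarm of rank $r$ at $y$. By \eqref{eq:test}, \eqref{eq:split} and the triangle inequality, $\rho_i(y)>100\Lambda$ for some $i\in\{r-1,r\}$. Choose one such $i$ and call it the \emph{source} of the alarm. Let $c_j$ count the alarms with source at least $j$. All of them have rank at least $j$, and $n_{j+1}\le c_j$.

Fix $j\in[L]$ with $n_j\ge1$. List the rounds and points of the real alarms of rank at least $j$ in order of occurrence. Let $i_l$ be the larger of $j$ and the source of the $l$th of them. This is a $j$-script of length $n_j$. In each round the alarms of rank below $j$ come first, so by induction over the operations its shadow run coincides with the real run. Lemma~\ref{lem:script} holds for all scripts simultaneously, and so $100\Lambda c_j\le40\Lambda n_j$. Thus
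\begin{equation}\label{eq:decay}
n_{j+1}\le c_j\le0.4\,n_j ,
\end{equation}
which is also true when $n_j=0$.

At least $0.6\,n_1$ alarms therefore have source $0$. If $n_1\ge1$, Lemma~\ref{lem:first} and $\Lambda>2$ give
\[
60\Lambda n_1\le16\gamma+6n_1+4\Lambda\le16\gamma+7\Lambda n_1 .
\]
Hence $n_1\le16\gamma/106\le\gamma/6$. By \eqref{eq:decay} and $2^L\ge2\gamma$, we get $n_L\le2^{1-L}\gamma/6<1$, so $n_L=0$.

Finally, fix $t$ and $y\in\cZ_0$ with $\phi(y)\neq0$. Since $n_L=0$, the shadow run of the one-entry $L$-script $(t,y,L)$ agrees with the real run until its scripted inflation. Lemma~\ref{lem:script} with $k=1$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Under Tuning A, work on the events of Lemmas~\ref{lem:first} and~\ref{lem:script}. They fail with probability at most $\delta/4+\delta/7<\delta/2$. Fix an output stage and let $y=[z]$. Lemma~\ref{lem:alarms} and \eqref{eq:split} give $\norm{(\hat\Theta_L-\Theta)\phi(y)}\le\beta\sigma_L(y)$. All checks have been passed, so
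\begin{equation}\label{eq:chain}
\norm{(\hat\Theta_0-\Theta)\phi(y)}\le\beta\sigma_L(y)+\beta\sum_{r=1}^L\big(\sigma_r(y)+\sigma_{r-1}(y)\big)\le(2L+1)\beta\bar\sigma_t(z).
\end{equation}
Under Tuning B, Lemma~\ref{lem:first} and \eqref{eq:cs} give $\rho_0(y)\le8\gamma+2\Lambda\le100\Lambda$ for all $y\in\cZ$. Then \eqref{eq:chain} follows directly from \eqref{eq:split}.

In both cases $\norm{\Theta\phi(y)-\vartheta(z)}\le B_P\epsilon$. The vector $\vartheta(z)$ lies in the unit ball, so projecting onto that ball cannot increase the error and leaves it at most $2$. This proves \eqref{eq:valid}.

The update of round $t$ has $\sigma=\bar\sigma_t(z_t)$, by the choice of $j_t$. Sum \eqref{eq:det} over the copies and use $\min\{1,x\}\le\log_2(1+x)$:
\[
\sum_{t=1}^T\min\{1,\bar\sigma_t^2(z_t)\}\le(L+1)\Big(\frac{2\gamma}{\log2}+n_1\Big)\le4(L+1)\gamma .
\]
Since $\beta\ge2$, we have $w_t\le(2L+1)\beta\min\{1,\bar\sigma_t\}+B_P\epsilon$. The triangle inequality in $\R^T$ now gives
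\[
\Big(\sum_tw_t(z_t)^2\Big)^{1/2}\le2(2L+1)\beta\sqrt{(L+1)\gamma}+\sqrt\lambda\,B_P\le4\beta\sqrt{(L+1)^3\gamma}.\qedhere
\]
\end{proof}

\subsection{Regret analysis of CE-RL}\label{app:regret}

We work under Assumptions~\ref{ass:cme} and~\ref{ass:approx}. Theorem~\ref{thm:main} corresponds to $\zeta=0$. The symbol $\E_{\pi^t}$ denotes expectation over a fresh trajectory of $\pi^t$, with $\pi^t$ and $w_t$ held fixed.

\begin{lemma}[Optimism]\label{lem:opt}
If \eqref{eq:valid} holds, then $V_h^\star\le U_h^t+2(H-h)\zeta$ for all $t$ and all $h\in[H]$.
\end{lemma}
\begin{proof}
Let $f\in\cF$ and $c\ge0$ satisfy $f\le U_{h+1}^t+c$. By \eqref{eq:valid}, $\ip f{\hat\vartheta_t(z)}+B_Vw_t(z)\ge Pf(z)$. Using this $f$ in \eqref{eq:Q} gives $Q_h^t\ge R+Pf-c$, and therefore
\begin{equation}\label{eq:mono}
\cT f\le U_h^t+c .
\end{equation}
We show by backward induction on $h$ that
\[
f_{h+1}\le U_{h+1}^t+(H-h)\zeta,\qquad V_{h+1}^\star\le f_{h+1}+(H-h)\zeta .
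\]
Both hold at $h=H$. Suppose they hold at $h$. The map $\cT$ is monotone and satisfies $\cT(f+c)\le\cT f+c$ for $c\ge0$. Together with \eqref{eq:mono}, this gives
\[
\cT f_{h+1}\le U_h^t+(H-h)\zeta,\qquad V_h^\star\le\cT f_{h+1}+(H-h)\zeta .
\]
These two inequalities prove the lemma at $h$. For $h\ge2$, they also give the hypothesis at $h-1$, because $\norm{f_h-\cT f_{h+1}}_\infty\le\zeta$.
\end{proof}

\begin{lemma}[Gap between optimistic and actual values]\label{lem:gap}
If \eqref{eq:valid} holds, then for all $t$, $h$ and $s$,
\[
U_h^t(s)-V_h^{\pi^t}(s)\le2B_V\,\E_{\pi^t}\Big[\sum_{i=h}^Hw_t(s_i,a_i)\ \Big|\ s_h=s\Big].
\]
\end{lemma}
\begin{proof}
For every $f\in\cF$ we have
\[
\ip f{\hat\vartheta_t(z)}\le Pf(z)+B_Vw_t(z),\qquad\inf_s\big[U_{h+1}^t(s)-f(s)\big]\le P(U_{h+1}^t-f)(z).
\]
Adding these gives $Q_h^t\le R+PU_{h+1}^t+2B_Vw_t$. At $z=(s,\pi_h^t(s))$ we have $U_h^t(s)\le Q_h^t(z)$. Hence
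\[
(U_h^t-V_h^{\pi^t})(s)\le P(U_{h+1}^t-V_{h+1}^{\pi^t})(z)+2B_Vw_t(z).
\]
Iterate this up to step $H+1$, where the difference vanishes.
\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:miss}}

Generate the unrecorded transitions from independent uniform variables, one for each pair $(t,h)$. Let $W$ consist of these variables, the initial states and the indices $h_t$. The policy $\pi^t$ is a function of $(\hat\vartheta_t,w_t)$. The pair $z_t$ is reached from $s_1^t$ by $h_t-1$ unrecorded transitions under this policy. Thus the sampling is output-driven, and Theorem~\ref{thm:conc} applies. This is the only place where the initial states must be independent of the history, and Tuning B does not need it.

Let $\mathcal G_t$ be the history up to the moment just before $h_t$ is drawn. Put
\[
v_t=\E\big[w_t(z_t)^2\mid\mathcal G_t\big]=\frac1H\,\E_{\pi^t}\Big[\sum_{h=1}^Hw_t(s_h,a_h)^2\ \Big|\ s_1=s_1^t\Big].
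\]
A random variable $X\in[0,1]$ satisfies $\E e^{-X}\le1-\E X/2\le e^{-\E X/2}$. Applying this conditionally to $X=w_t(z_t)^2/4$ gives $\E\exp\sum_t(v_t/8-w_t(z_t)^2/4)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_tv_t\le2\sum_tw_t(z_t)^2+8\log(2/\delta).
\]
Since $8\log(2/\delta)\le\beta^2$, with probability at least $1-\delta$ we have both \eqref{eq:valid} and
\begin{equation}\label{eq:v}
\sum_tv_t\le33\beta^2(L+1)^3\gamma .
\end{equation}

On this event, let $r_t$ be the regret of episode $t$. Lemmas~\ref{lem:opt} and~\ref{lem:gap} and Cauchy--Schwarz give $r_t\le2B_VH\sqrt{v_t}+2H\zeta$. Therefore
\[
\cR(N)\le2B_VH\Big(T\sum_tv_t\Big)^{1/2}+2\zeta N\le12B_V\beta\sqrt{(L+1)^3HN\gamma}+2\zeta N .
\]
This proves Theorem~\ref{thm:miss} and the first bound of Theorem~\ref{thm:main}.

For the second bound, let $\zeta=0$. On a fresh trajectory of $\pi^t$ from $s_1^t$, let $\tau$ be the first step whose action has a nonzero gap. Put $X=(V_\tau^\star-V_\tau^{\pi^t})(s_\tau)$, and $X=0$ if there is no such step. At each step $h$ before $\tau$,
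\[
(V_h^\star-V_h^{\pi^t})(s_h)=P(V_{h+1}^\star-V_{h+1}^{\pi^t})(s_h,a_h),
\]
so $r_t=\E_{\pi^t}X$. Either $X=0$ or $X\ge\Delta$, so $X\le X^2/\Delta$. When $\tau$ exists, the two lemmas, the Markov property and Cauchy--Schwarz give
\[
X^2\le4B_V^2H\,\E_{\pi^t}\Big[\sum_{h\ge\tau}w_t(s_h,a_h)^2\ \Big|\ \tau,s_\tau\Big].
\]
Thus $r_t\le4B_V^2H^2v_t/\Delta$, and \eqref{eq:v} completes the proof.\qed

\section{Proofs of the lower bounds}\label{app:lower}

Each kernel below is the inner product of an explicit feature map. A function $\ip\mu{\phi(\cdot)}$ then has RKHS norm at most $\norm\mu$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\cS=[m]\cup\{+,-\}$ and $\cA=\{-1,1\}^b$. The states $\pm$ are absorbing. The reward is $1$ at $+$ and $0$ elsewhere. Put $\kappa=\sqrt{m/(64T)}$, so that $b\kappa\le1/8$. The MDPs are indexed by $\theta=(\theta_1,\dots,\theta_m)\in\cA^m$. From state $i\in[m]$, action $a$ leads to $+$ with probability $1/2+\kappa\ip{\theta_i}a$, and otherwise to $-$. The initial states cycle through $[m]$.

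Let $e_0,e_+,e_-$ be orthonormal vectors orthogonal to $\R^d$. Write $a^{(i)}\in\R^d=(\R^b)^m$ for the vector with $a$ in block $i$ and zeros elsewhere. Set
\[
\psi(i)=e_0,\qquad\psi(\pm)=\phi(\pm,a)=e_\pm,\qquad\phi(i,a)=\big(e_0+a^{(i)}/\sqrt b\big)/\sqrt2 .
\]
The value $V_h^\star(i)=(H-h)(1/2+b\kappa)$ does not depend on $i$. Hence $V_h^\star\in\cH_\psi$, with norm at most $2H$. For $f\in\cH_\psi$ with values $f_\pm$ at $\pm$, we have $Pf=\ip\mu\phi$, where
\[
\mu=f_+e_++f_-e_-+\frac{f_++f_-}{\sqrt2}\,e_0+\sqrt{2b}\,\kappa(f_+-f_-)\,\theta .
\]
Since $2bd\kappa^2=d^2/(32T)\le1/2$, we get $\norm\mu^2\le2(f_+^2+f_-^2)\le2\norm f^2$. Both assumptions hold.

Let $\theta$ and $\theta'$ differ only in coordinate $l$ of block $i$. Only the $T/m$ episodes that start at $i$ distinguish them. In each, the two success probabilities lie in $[1/4,3/4]$ and differ by $2\kappa$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so the divergence between the two runs is at most $(T/m)\cdot64\kappa^2/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

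Now draw $\theta$ uniformly. In any episode that starts at $i$, coordinate $l$ of the first action differs from $\theta_{i,l}$ with probability at least $1/4$. Each wrong coordinate costs $2\kappa(H-1)$. The average regret is at least $Tb\kappa(H-1)/2=(H-1)\sqrt{bdT}/16$.\qed

\subsection{Proof of Proposition~\ref{prop:kernel}}

Let $m=H2^H$. Normalized random sign vectors and Hoeffding's inequality give unit vectors $g_0,\dots,g_m$ in dimension $O(H)$ with $|\ip{g_i}{g_j}|\le1/5$ for $i\ne j$. Put $u_i=(\sqrt{3/8},\sqrt{5/8}\,g_i)$ and $c_{ij}=\ip{u_i}{u_j}$. Then $c_{ii}=1$, and $c_{ij}\in[1/4,1/2]$ for $i\ne j$. Let $p_{ij}=c_{ij}\mathbf 1\{i\ne j\}$.

\paragraph{The MDPs}
The states are $(\ell,i)$ for $\ell\in[H-1]$ and $0\le i\le m$, the states $(\ell,+)$ for $2\le\ell\le H$, and an absorbing state $\bot$. We call $\ell$ the layer. Episodes start at $(1,0)$, and $\cA=[m]$. The reward is $1$ at $(H,+)$ and $0$ elsewhere. Under every action, $(\ell,+)$ moves to $(\ell+1,+)$ for $\ell<H$, and $(H,+)$ moves to $\bot$.

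The family is indexed by $j^\star\in[m]$. At $(\ell,i)$, action $j$ acts as follows.
\begin{itemize}
\item If $j\ne j^\star$ and $\ell<H-1$, it leads to $(\ell+1,j)$ with probability $p_{ij}$.
\item If $j=j^\star$ or $\ell=H-1$, it leads to $(\ell+1,+)$ with probability $p_{ij}c_{jj^\star}$.
\end{itemize}
The remaining probability goes to $\bot$.

\paragraph{The assumptions}
Put $v(\bot)=0$, $v(\ell,+)=1$ and $v(\ell,i)=\max_jp_{ij}c_{jj^\star}$. For $i\ne j^\star$, the term $j=j^\star$ equals $c_{ij^\star}\ge1/4$ and the other terms are at most $1/4$. So $v(\ell,i)=c_{ij^\star}$ for $i\ne j^\star$. In both cases of the transition rule it follows that
\[
Pv((\ell,i),j)=p_{ij}\ip{u_j}{u_{j^\star}} .
\]
Thus $v=\max_jPv(\cdot,j)$ on the layers below $H$. By backward induction, $V_h^\star$ equals $v$ on the layers $\ell\ge h$ and vanishes elsewhere.

Let $e_1,\dots,e_H$ be the standard basis of $\R^H$. Define $\psi(s)=v(s)e_\ell$ for $s$ in layer $\ell$, and
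\[
\phi((\ell,i),j)=e_\ell\otimes(p_{ij}u_j,0),\qquad\phi((\ell,+),j)=e_\ell\otimes(0,1),
\]
where $\otimes$ is the Kronecker product. Both maps vanish at $\bot$, and $\phi$ does not depend on $j^\star$. We have $V_h^\star=\ip{\sum_{\ell\ge h}e_\ell}\psi$, so $\norm{V_h^\star}\le\sqrt H$. If $f=\ip\alpha\psi$, then $Pf=\ip\mu\phi$ with $\mu=\sum_{\ell<H}\alpha_{\ell+1}\,e_\ell\otimes(u_{j^\star},1)$. Hence $\norm{Pf}\le\sqrt2\norm f$.

\paragraph{The regret}
Consider a reference MDP with no special action, in which layer $H-1$ leads to $\bot$. Draw $j^\star$ uniformly and independently of the run on this MDP. Couple the two runs so that they agree until the algorithm plays $j^\star$ or reaches layer $H-1$.

In the reference run, each move to the next layer has probability at most $1/2$, and at most $TH$ actions are played. The probability that either event occurs is therefore at most
\[
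T2^{2-H}+TH/m=5T2^{-H}\le1/8 .
\]
If neither occurs, the algorithm collects no reward. Its expected total reward is thus at most $T/8$, while $V_1^\star(1,0)\ge1/4$. The regret averaged over $j^\star$ is at least $T/8$.\qed

\end{document}
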